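# The Power Law of Practice in Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

Key words: reinforcement learning, extensive-form games, learning curves

JEL Classification: C73, D83

MSC subject classification: primary: 91A18, 91A26; secondary: 60F15, 60J80

**Abstract**

In Pak's simple recollection model, a player values an action by drawing one of its past payoffs from memory. This paper determines the learning curve of that model and of its extensions to several draws. In every finite perfect-information game, each outcome occurs asymptotically $ct^\gamma$ times in $t$ plays. The constant $c$ is nonrandom, and $\gamma$ is a rational number found by a backward induction on exponents. Under simple recollection and without relevant ties, the probability of non-equilibrium play decays like $t^{-\alpha}$, and every rational $\alpha\in(0,1/2]$ occurs. In a random binary game of depth $d$, the product $d\alpha$ converges to an explicit constant, about $1.56$. Averaging a fixed number of recalled payoffs does not prevent this slowdown. Taking the worse of two does.

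## 1 Introduction

Reinforcement learning models are often defended by appeal to the Power Law of Practice, according to which performance improves quickly at first and slowly later (Erev and Roth [5]). Pak [13] makes this appeal for his *simple recollection model*. Each action has an urn that holds its past payoffs and one wild card, whose value is random. The player draws a card for each action and takes the action with the best card. Pak shows that, in finite perfect-information games without relevant ties, the probability of a subgame-perfect Nash equilibrium (SPNE) outcome tends to one. His evidence on the shape of the learning curve is a simulation of random games of depth three.

This paper asks whether the curve is literally a power law and, if so, what determines the exponent. One might expect the wild card to determine it, since that is the only source of false memories. If the wild card were the only cause of mistakes, there would be about $\sqrt t$ of them in $t$ plays. However, a mistake at one node leaves a true but unrepresentative memory at every earlier node. These memories cause further mistakes, which can far outnumber the original ones.

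We show that this feedback always produces an exact power law, and we compute it. The result allows ties and chance moves, and it allows players to recall several payoffs and combine them in almost any way. We then find all the exponents that simple recollection can produce, the exponent of a typical deep game, and the feature of a rule that decides whether depth slows learning.

The closest works are Pak [13] and its extension by Pak and Xu [14], together with Jehiel and Samet [8] and Laslier and Walliser [11]. They establish convergence of action-based learning to equilibrium or near-equilibrium play. To our knowledge, no rate was known for the recollection model. Choice from a few sampled payoffs also appears in Osborne and Rubinstein [12] and Sandholm, Izquierdo, and Izquierdo [15], where the samples are fresh trials. It appears with remembered payoffs in the work surveyed by Erev and Haruvy [4] and in the bootstrap bandit algorithm of Kveton et al. [10]. Danenberg and Spiegler [2] show, in a static model, that sample sizes proportional to choice frequencies make inferior actions disappear slowly. Fudenberg and He [7] compute the off-path experimentation rates of Bayesian agents in signaling games. For tree search with designed exploration bonuses, Shah, Xie, and Xu [16] prove polynomial upper bounds on the error. Here we obtain exact asymptotics at every terminal node of every game.

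Several tools are borrowed. Carrying a concentration property up a tree is the method of Kocsis and Szepesvári [9] and of [16]. Our recursion resembles the counting of mistakes in Young [17], except that the cost of each mistake is itself an unknown. The analysis of random games adapts the first-moment and embedded-branching arguments for branching random walks (see Biggins [1]).

Section 2 gives the model. Section 3 states the results and explains them with a centipede game, and Section 4 concludes. Appendix A contains the proofs, and Appendix B contains two lemmas on counting processes.

## 2 The Model

A finite perfect-information game $\mathcal G$ is played in periods $t=1,2,\dots$. It may contain chance moves, each with a fixed positive probability. Its *depth* is the largest number of moves on a path. Let $Z$ be the set of terminal nodes, or outcomes, and let $u^i(z)$ be player $i$'s payoff at $z$. We write $u$ for the payoff function of the player who moves at the node under discussion. Let $\mathcal G_a$ be the subgame that follows action $a$, and let $Z_a$ be its set of outcomes.

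Each action $a$ of each player has an urn, which at first holds only a wild card $*$. After a play with outcome $z$, a card marked $z$ is added to the urn of every action that was taken. A card marked $z$ reads $u(z)$. The wild card reads a new independent copy of a random variable $\varepsilon^a$ each time it is drawn. Each $\varepsilon^a$ has full support on $\mathbb R$.

A *recollection rule* consists of an integer $k\ge1$ and a Borel function $\varphi:\mathbb R^k\to\mathbb R$. When her node is reached, a player draws $k$ cards from the urn of each available action, uniformly, independently, and with replacement. She values each action at $\varphi$ of its $k$ readings. She chooses an action of highest valuation, breaking ties uniformly. Let $\xi_t$ be the outcome in period $t$, and let $N_t(z)$ count the occurrences of $z$ in the first $t$ periods.

As in [13], let $\Gamma$ be the class of games without chance moves in which all players are indifferent between two outcomes whenever one player is. In such a game, all SPNE of a subgame give the same payoffs. Let $u_a$ be the mover's SPNE payoff in $\mathcal G_a$. An action is *optimal* if it maximizes $u_a$ at its node, and is a *mistake* otherwise. The set $Z^*$ of SPNE outcomes consists of the outcomes reached without a mistake.

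## 3 Recollection Rules

The power law requires only that wild cards can make any action attractive.

**Assumption (R1).** *For every action $a$ and every $M$, independent copies of $\varepsilon^a$ satisfy $P(\varphi(\varepsilon^a_1,\dots,\varepsilon^a_k)>M)>0$.*

For the results on equilibrium, we require that better memories do not lower a valuation, and that valuations respect changes in the origin and scale of utility.

**Assumption (R2).** *The function $\varphi$ is nondecreasing in each argument, and $\varphi(\sigma x+\mu\mathbf 1)=\sigma\varphi(x)+\mu$ for all $\sigma>0$ and $\mu\in\mathbb R$.*

Assumption (R2) gives $\varphi(\mu\mathbf 1)=\mu$ and hence $\varphi(x)\ge\min_jx_j$. It therefore implies (R1). Under (R2), define the *breakdown number*
$$r=\min\{|S|:S\subset\{1,\dots,k\},\ \varphi(\mathbf 1_S)>0\},$$
where $\mathbf 1_S$ is the indicator vector of $S$. This is the number of exceptional memories needed to raise a valuation. It is a one-sided version of the finite-sample breakdown point of Donoho and Huber [3].

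### 3.1 Examples of Recollection Rules

Each of the following rules satisfies (R2).

* *Simple recollection* has $k=1$ and $\varphi(x)=x$, so $r=1$.
* The mean of $k$ readings has $r=1$ for every $k$, and so does their maximum.
* The minimum of $k$ readings has $r=k$.
* The median of three readings has $r=2$.

### 3.2 Main Results for Recollection Rules

We first define an exponent $\gamma_z$ for each outcome by backward induction. In a game with no moves, the only outcome has exponent $1$. Now suppose that the exponents $\gamma^b_z$, $z\in Z_b$, have been defined in $\mathcal G_b$ for every action $b$ at the root. Put $\gamma^b_*=0$.

Suppose a player moves at the root. A *hand* for $b$ is an ordered $k$-tuple of cards from $Z_b\cup\{*\}$, and a *deal* $\pi$ specifies a hand for every action at the root. Let $w_a(\pi)$ be the probability that $a$ is chosen given the deal. If the hand of $b$ is $(z_1,\dots,z_k)$, its *rarity* is
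$$e_b(\pi)=\sum_{j=1}^k(1-\gamma^b_{z_j}).$$
The action exponents $\beta_a$ solve the system
$$1-\beta_a=\min\Big\{\sum_b\beta_b\,e_b(\pi):w_a(\pi)>0\Big\}\quad\text{for all }a.\tag{1}$$
If chance moves at the root, put $\beta_a=1$ instead. In either case, set
$$\gamma_z=\beta_a\gamma^a_z\quad\text{for }z\in Z_a.\tag{2}$$
Thus $\gamma_z$ is the product of the action exponents along the path to $z$.

**Theorem 1.** *Let $\mathcal G$ be any finite perfect-information game, and let the rule satisfy (R1). At each player's node, (1) has exactly one positive solution, and its entries are rational numbers in $[\frac1{k+1},1]$. For every outcome $z$ there is a nonrandom $c_z>0$ such that*
$$N_t(z)\sim c_zt^{\gamma_z}\ \text{ almost surely},\qquad P(\xi_t=z)\sim c_z\gamma_zt^{\gamma_z-1}.$$
*If $\mathcal G\in\Gamma$ and (R2) holds, then $\beta_a=1$ if and only if $a$ is optimal, and so $\gamma_z=1$ if and only if $z\in Z^*$.*

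In particular, outcome frequencies have a nonrandom limit in every game. Outside $\Gamma$, the limit need not be an equilibrium. Under simple recollection, for example, a player choosing between $0$ and a fair lottery over $1$ and $-2$ takes each half the time.

For $\mathcal G\in\Gamma$ with $Z\ne Z^*$ and a rule satisfying (R2), define the *learning exponent*
$$\alpha(\mathcal G)=\min\{1-\gamma_z:z\notin Z^*\}.$$
Theorem 1 gives $P(\xi_t\notin Z^*)\sim Ct^{-\alpha(\mathcal G)}$ for some $C>0$.

Under simple recollection, whether $w_a(\pi)>0$ depends only on how the mover ranks the outcomes. The exponents are therefore unaffected by the size of the stakes and by the distributions of the wild cards. At a node with just one optimal action $g$ and one mistake $a$, equation (1) reduces to
$$\beta_a=\max\left(\Big\{\frac12\Big\}\cup\Big\{\frac{\gamma^g_y}{2-\gamma^a_z}:y\in Z_g,\ z\in Z_a,\ u(z)\ge u(y)\Big\}\right).\tag{3}$$

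**Theorem 2.** *Under simple recollection, the learning exponents of games in $\Gamma$ are exactly the rational numbers in $(0,\frac12]$. Each is attained by a game with at most three players and no payoff ties.*

For intuition, consider the following centipede game $\mathcal C_d$. Two players alternate at stages $1,\dots,d$. Stopping at stage $j$ gives outcome $z_j$, and passing at every stage gives $z_{d+1}$. Outcome $z_j$ pays $R^j$ to the player who moves, or would move, at stage $j$, and it pays $j$ to the other player. We take $R\ge d+2$, so there are no ties and every pass is a mistake.

Heuristically, let $M$ be the number of passes in $n$ visits to a stage. At the last stage, passes come from wild cards. So $dM/dn$ is of order $1/M$, and $M$ is of order $n^{1/2}$. At the stage before it, about $M^{1/2}$ of the $M$ passes have been rewarded by another pass. So $dM/dn$ is of order $M^{-1/2}$, and $M$ is of order $n^{2/3}$. One stage earlier the order is $n^{3/4}$, and so on. The exact statement is as follows.

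**Proposition 1.** *Under simple recollection in $\mathcal C_d$, the conditional probability of passing at stage $j$ in period $t$, given the past and given that stage $j$ is reached, is almost surely asymptotic to*
$$(d+1-j)\left(\frac{w}{(d+1)!\;t}\right)^{1/(d+1)}.$$
*Here $w=P(\varepsilon^a>R^d)+\frac12P(\varepsilon^a=R^d)$, where $a$ is the last pass.*

Passing thus disappears at the same rate at every stage, and its probability is proportional to the number of stages left.

The next theorem shows which rules suffer from this amplification. Let
$$K_r(d)=1+r^{-1}+\dots+r^{-d}.$$

**Theorem 3.** *Let the rule satisfy (R2) and have breakdown number $r$. For every $d\ge1$, the smallest learning exponent among games in $\Gamma$ of depth at most $d$ is $1/K_r(d)$.*

For $r=1$ the worst exponent is $1/(d+1)$, however many payoffs are recalled. For $r\ge2$ it exceeds $1-1/r$ at every depth. In particular, players who recall two payoffs and believe the worse one reach a non-equilibrium outcome only $o(\sqrt t)$ times, almost surely, in every game in $\Gamma$.

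### 3.3 Typical Games: The Random Test Problem

Let $\mathcal T_d$ be the game on the complete binary tree of depth $d$ with a different player at each level. All payoffs are drawn independently from an atomless distribution and are then held fixed. The test problem simulated in [13] is $\mathcal T_3$ with normal payoffs. Almost surely $\mathcal T_d\in\Gamma$.

To state the limit of its exponent, let $B_n$ be the Markov chain with $B_0=1$ that moves from $m$ to $m+1$ with probability $m/(m+2)$ and otherwise stays at $m$. Define
$$q_n=E\frac{B_n}{B_n+2},\qquad Q(s)=\sum_{n\ge0}q_ns^{n+1}=\frac s3+\frac{7s^2}{18}+\frac{239s^3}{540}+\cdots,$$
$$v=\inf\left\{\frac{\log s}{\log Q(s)}:0<s<1,\ Q(s)<1\right\}.$$
Numerically, $1/v$ is about $1.56$.

**Theorem 4.** *(i) Under simple recollection, $d\,\alpha(\mathcal T_d)\to1/v$ in probability as $d\to\infty$.*

*(ii) For any rule satisfying (R2), there is $c>0$, depending on the rule and the payoff distribution, such that*
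$$P\big(K_r(\lfloor cd\rfloor)\le1/\alpha(\mathcal T_d)\le K_r(d)\big)\to1.$$

A typical game is therefore at least as slow as the worst game whose depth is a fixed fraction of its own. Its exponent has order $1/d$ when $r=1$, and tends to $1-1/r$ when $r\ge2$. The effect is already present in the test problem of [13]: under simple recollection, $\alpha(\mathcal T_3)=1/4$ with probability $1/9$.

## 4 Concluding Remarks

Learning by recollection obeys an exact power law, whose exponent depends on both the game and the rule. If one exceptional memory can raise a valuation, mistakes are amplified as they travel toward the root, and the exponent of a typical deep game is close to zero. If two are needed, the amplification is bounded.

These results fix the game and let $t\to\infty$. They do not bound the time at which the power law takes hold, and a rule with a better exponent may do worse in early play. They also do not cover the sample averaging model of [13], which uses the whole history at every decision.

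## A General Recollection Process

Events $E_n$ hold *with overwhelming probability* (w.o.p.) if $P(E_n^c)=O(n^{-K})$ for every $K$. Write $Y_n\approx Y_n'$ if, for every $\epsilon>0$, w.o.p. both sides are defined and positive and $|Y_n/Y_n'-1|\le\epsilon$. We use three elementary facts.

1. The relation $\approx$ is transitive and is preserved by finite sums, products, and fixed real powers. By the Borel–Cantelli lemma, it implies $Y_n/Y'_n\to1$ almost surely.
2. If $E_n$ holds w.o.p. and $\delta>0$, then $\bigcap_{m\ge n^\delta}E_m$ holds w.o.p., by a union bound. Hence $Y_n\approx Y_n'$ implies $Y_{M_n}\approx Y'_{M_n}$ for any random integers with $M_n\ge n^\delta$ w.o.p. No independence is needed.
3. If $0\le Y_n\le1$ and $Y_n\approx cn^{-s}$, then $EY_n\sim cn^{-s}$.

Let $\mathcal F_n$ be the history of the first $n$ periods, and put $P_n(z)=P(\xi_{n+1}=z\mid\mathcal F_n)$.

**Theorem 5.** *Assume (R1). At each player's node, (1) has a unique positive solution, with rational entries in $[\frac1{k+1},1]$. There are constants $c_z>0$ such that*
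$$N_n(z)\approx c_zn^{\gamma_z},\qquad P_n(z)\approx c_z\gamma_zn^{\gamma_z-1}.$$

*Proof.* We use induction on depth. Depth zero is trivial.

Give every nonterminal node its own sequence of independent random seeds, and use the $m$-th seed for all randomization on the $m$-th visit to that node. The urns inside $\mathcal G_a$ change only when $a$ is taken. The successive visits to $\mathcal G_a$ therefore follow the learning process of $\mathcal G_a$, which the seeds define for all time. Let $N^a_m$ and $P^a_m$ refer to that process. The induction hypothesis applies to it, with constants $c^a_z$ and exponents $\gamma^a_z$.

Let $X^a_n$ count the choices of the root action $a$ in $n$ periods. Let $p^a_n$ be the probability of $a$ in period $n+1$ given $\mathcal F_n$. For $z\in Z_a$,
$$N_n(z)=N^a_{X^a_n}(z),\qquad P_n(z)=p^a_nP^a_{X^a_n}(z).$$
By fact 2, it suffices to find $\lambda_a>0$ such that
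$$X^a_n\approx\lambda_an^{\beta_a},\qquad p^a_n\approx\lambda_a\beta_an^{\beta_a-1}.\tag{4}$$
The theorem then holds with $c_z=c^a_z\lambda_a^{\gamma^a_z}$. At a chance node, (4) follows from Hoeffding's inequality. So assume that a player moves at the root.

*Step 1: every count grows at least polynomially.* There are finitely many hands. We can therefore choose $M$ so that every hand has valuation at most $M$ with probability at least $1/2$. Action $a$ is chosen if it draws $k$ wild cards, its valuation exceeds $M$, and no other valuation does. By (R1), there is $\eta>0$ such that
$$p^a_n\ge\eta(1+X^a_n)^{-k}\quad\text{for all }n.$$
Put $\delta=1/(k+2)$ and $\Lambda_n=\sum_{j<n}p^a_j$. If $X^a_n<n^\delta$, then $\Lambda_n\ge\eta2^{-k}n^{2\delta}$. For large $n$ this forces $|X^a_n-\Lambda_n|\ge\Lambda_n/2+n^\delta$. By Lemma B.1, $X^a_n\ge n^\delta$ w.o.p.

*Step 2: the choice probabilities.* Put $c^b_*=1$. By Step 1, fact 2, and the induction hypothesis, the proportion of cards marked $z\in Z_b\cup\{*\}$ in urn $b$ is $\approx c^b_z(X^b_n)^{\gamma^b_z-1}$. The draws are conditionally independent, so
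$$p^a_n\approx\sum_{\pi:\,w_a(\pi)>0}W_a(\pi)\prod_b(X^b_n)^{-e_b(\pi)}.\tag{5}$$
Here $W_a(\pi)>0$ is $w_a(\pi)$ times the product of the constants $c^b_z$ over the cards dealt.

*Step 3: the system is triangular.* Since $\sum_zN^b_m(z)=m$, each $Z_b$ contains an outcome with $\gamma^b_z=1$. Fix one, and call $k$ copies of it the *reference hand* of $b$. This hand has rarity zero and a nonrandom valuation $V_b$. Number the actions so that $V_1\ge V_2\ge\cdots$. Call a deal with $w_a(\pi)>0$ *reduced for $a$* if $e_b(\pi)=0$ for all $b>a$.

Suppose that $w_a(\pi)>0$ and $\pi$ is not reduced. Define a deal $\pi'$ as follows.

* If, with positive probability, $a$ is a maximizer with valuation at least $V_a$, give every $b>a$ its reference hand.
* Otherwise, with positive probability, $a$ is a maximizer with valuation below $V_a$. In this case give every $b\ge a$ its reference hand.

In both cases $a$ is still a maximizer with positive probability. Ties are broken uniformly, so $w_a(\pi')>0$, and $\pi'$ is reduced. Moreover, $e_b(\pi')\le e_b(\pi)$ for all $b$, with strict inequality for some $b$.

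By Step 1, the term of $\pi$ in (5) is w.o.p. at most a fixed negative power of $n$ times the term of $\pi'$. So (5) remains true when the sum is restricted to reduced deals. Likewise, for any positive vector $\beta$, the minimum in (1) is attained at a reduced deal.

*Step 4: solving the system.* We treat the actions in order. Suppose that, for every $b<a$, the rational number $\beta_b$ has been determined and (4) holds. For a deal that is reduced for $a$, put $s(\pi)=\sum_{b<a}\beta_be_b(\pi)$. Then, for some constants $A(\pi)>0$,
$$p^a_n\approx\sum_{\pi\text{ reduced}}A(\pi)\,n^{-s(\pi)}(X^a_n)^{-e_a(\pi)}.$$
The equation for $a$ in (1) reads $1-\beta_a=\min_\pi\{s(\pi)+\beta_ae_a(\pi)\}$, with the minimum over reduced deals. Its unique solution is the rational number
$$\beta_a=\max_{\pi\text{ reduced}}\frac{1-s(\pi)}{1+e_a(\pi)}\le1.$$
Consider the deal that gives $a$ only wild cards and gives every other action its reference hand. By (R1), it has $w_a>0$, and it is reduced. Hence $\beta_a\ge1/(k+1)$. Lemma B.2 now gives (4) for $a$. □

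*Proof of Theorem 1.* Theorem 5 and facts 1 and 3 give everything except the last sentence, which we prove by induction on depth. By the induction hypothesis, a hand for $b$ has rarity zero exactly when it consists of SPNE outcomes of $\mathcal G_b$. By (R2), such a hand has valuation $u_b$. By (1), $\beta_a=1$ exactly when $a$ can be chosen under a deal in which all rarities are zero. This happens exactly when $a$ is optimal. □

From now on, $\mathcal G\in\Gamma$ and (R2) holds. Fix a set $S$ with $|S|=r$ and $\theta:=\varphi(\mathbf 1_S)>0$.

**Lemma A.1.** *Let $a$ be a mistake at a node where the mover's SPNE payoff is $u^*$. Suppose either that $z=*$, or that $z\in Z_a$ and $\theta u(z)+(1-\theta)u_a>u^*$. Then*
$$\frac1{1-\beta_a}\ge1+\frac1{r(1-\gamma^a_z)}.$$

*Proof.* Deal $z$ to $a$ in the positions $S$. Fill all other positions, in all hands, with SPNE outcomes of the corresponding subgames. Every action other than $a$ has valuation at most $u^*$. If $z\ne*$, then $u(z)>u_a$, and the valuation of $a$ is $u_a+\theta(u(z)-u_a)>u^*$. If $z=*$, the valuation of $a$ exceeds $u^*$ with positive probability, by monotonicity and full support. Thus (1) gives $1-\beta_a\le\beta_ar(1-\gamma^a_z)$, which rearranges to the claim. □

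*Proof of Theorem 3.* We first show that, in a game of depth at most $d$, every card other than an SPNE outcome satisfies $1-\gamma_z\ge1/K_r(d)$. For $d=0$ the only such card is the wild card, and the claim holds. For the induction step, put $K'=K_r(d-1)$ and $K=K_r(d)$. Then $K=1+K'/r\ge K'$.

Let $a$ be a mistake and $g$ an optimal action at the root, and let $w_a(\pi)>0$. If $e_g(\pi)>0$, then $e_g(\pi)\ge1/K'$. Otherwise $g$ has valuation $u_g>u_a$, so the valuation of $a$ exceeds $u_a$ with positive probability.

In the latter case, let $S'$ be the set of positions in the hand of $a$ that do not hold SPNE outcomes of $\mathcal G_a$. Any vector of readings of this hand is at most $u_a\mathbf 1+M\mathbf 1_{S'}$ for some $M>0$. Its valuation is therefore at most $u_a+M\varphi(\mathbf 1_{S'})$. Hence $|S'|\ge r$ and $e_a(\pi)\ge r/K'$.

Since $\beta_g=1$, equation (1) gives
$$1-\beta_a\ge\min\{1/K',\ r\beta_a/K'\}.$$
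Either alternative implies $1-\beta_a\ge1/K$. Together with (2), this completes the induction.

For sharpness, take $\mathcal C_d$ with $\theta R^2>1$. Let $\beta_j$ be the exponent of passing at stage $j$, and put $\kappa_j=1/(1-\beta_j)$. Lemma A.1 with $z=*$ gives $\kappa_d\ge1+1/r$. For $j<d$, outcome $z_{j+2}$ pays the mover at stage $j$ the amount $R^{j+2}$. It has exponent $\beta_{j+1}$ in the subgame that follows her pass. Lemma A.1 therefore gives $\kappa_j\ge1+\kappa_{j+1}/r$. Applying the first part of the proof to each subgame gives the reverse bound, so
$$\kappa_j=K_r(d+1-j).\tag{6}$$
Finally, $\alpha(\mathcal C_d)=1-\beta_1=1/K_r(d)$. □

Under simple recollection, (6) gives $\beta_j=(d+1-j)/(d+2-j)$. By (2), the outcomes of $\mathcal C_d$ then have exponents
$$\gamma_{z_j}=\frac{d+2-j}{d+1}.\tag{7}$$

*Proof of Theorem 2.* By Theorem 1, learning exponents are positive and rational. If $Z\ne Z^*$, some outcome is reached with exactly one mistake. Its exponent is at least $1/2$, so $\alpha\le1/2$.

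The game $\mathcal C_1$ has exponent $1/2$. Given a rational $\alpha\in(0,1/2)$, write $(1-2\alpha)/(1-\alpha)=p/q$ with integers $0<p<q$. By (7), outcome $z_{q+1-p}$ of $\mathcal C_{q-1}$ has exponent $p/q$.

Add a third player, who first chooses whether to stay out or to let $\mathcal C_{q-1}$ be played. She ranks $z_{q+1-p}$ first and staying out second. Choose all new payoffs without ties. Entering is a mistake, and (3) gives it exponent $1/(2-p/q)=1-\alpha$. Every non-equilibrium outcome follows entry, so the learning exponent is $\alpha$. □

*Proof of Proposition 1.* All asymptotics below are almost sure. Let $M_j$ count the passes at stage $j$ up to time $t$, and put $M_0=t$ and $M_{d+1}=w$. By (7), $M_j$ has order $t^{(d+1-j)/(d+1)}$. Put $x_j=M_j/M_{j-1}$, and let $p_j$ be the current conditional probability of passing at stage $j$.

For $j<d$, the urn for passing holds $M_{j+1}$ recorded cards other than $z_{j+1}$. All but $o(M_{j+1})$ of them are marked $z_{j+2}$. A card $z_{j+2}$ beats the payoff from stopping, and a card $z_{j+1}$ does not. For $j=d$, only the wild card can win against the payoff from stopping, and it wins with probability $w$. At any stage, the wild card for stopping is drawn with probability $O(1/M_{j-1})=o(x_{j+1})$. Hence $p_j\sim x_{j+1}$ for all $j\le d$.

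On the other hand, (4) applied to the subgame at stage $j$ gives $p_j\sim\beta_jx_j$. It follows that $x_j\sim(d+2-j)x_{d+1}$. Since $x_1\cdots x_{d+1}=w/t$, we obtain $(d+1)!\,x_{d+1}^{d+1}\sim w/t$, and the formula follows. □

*Proof of Theorem 4.* Name each node by a binary word, writing $0$ for an optimal action and $1$ for a mistake. Let $|x|$ be the length of the word $x$, and let its *weight* $\|x\|$ be its number of ones. For a decision node $x$, let $z(x)=x10\cdots0$ be the outcome that follows a single mistake at $x$. Put $\kappa(x)=1/(1-\beta)$, where $\beta$ is the exponent of that mistake. By (2) and Theorem 3,
$$1/\alpha(\mathcal T_d)=\max_{0\le n<d}\kappa(0^n),\qquad\kappa(x)\le K_r(d-|x|).\tag{8}$$
Steps 1–5 prove part (i), and Step 6 proves part (ii).

*Step 1: reduction to chains.* Draw links from $x$ to later decision nodes as follows, where $u$ is the payoff of the mover at $x$:
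$$\begin{aligned}x&\to x0^n\quad(n\ge1)&&\text{if }u(z(x0^n))<u(z(x)),\\ x&\to x10^n\quad(n\ge0)&&\text{if }u(z(x10^n))>u(x0\cdots0).\end{aligned}$$
Classify the pairs of outcomes in (3) by the total number of mistakes on their two paths after the move at $x$. No admissible pair has zero mistakes. The admissible pairs with one mistake correspond exactly to the links. A link $x\to y$ of the first type contributes the candidate value $\kappa(y)$ for $\kappa(x)$. A link of the second type contributes $\kappa(y)+1$. Thus
$$\kappa(x)\ge\kappa(y)+\|y\|-\|x\|\quad\text{whenever }x\to y.\tag{9}$$

Put $h=d-|x|$ and $\rho=1-1/h$. By (8), each mistake after $x$ has exponent at most $\rho$. A pair with two or more mistakes therefore contributes to (3) at most
$$\max\Big\{\rho^2,\ \frac\rho{2-\rho},\ \frac1{2-\rho^2}\Big\}=\frac1{2-\rho^2}.$$
The term $1/2$ in (3) obeys the same bound. Hence either (9) is an equality for some link from $x$, or
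$$\kappa(x)\le1+\frac{h^2}{2h-1}\le\frac{h+3}2.$$

Call $x$ *active* if a chain of links, possibly empty, leads to it from some node $0^n$. Summing (9) along a chain gives the lower bound below. Following links that give equality, for as long as one exists, gives the upper bound:
$$\max_{x\text{ active}}\|x\|\ \le\ \frac1{\alpha(\mathcal T_d)}\ \le\ \max_{x\text{ active}}\Big(\|x\|+\frac{d-|x|+3}2\Big).\tag{10}$$

*Step 2: the law of the links.* Condition on the payoffs of all players except the first. The first player's optimal action and her links are determined by her payoffs at the SPNE outcome and the one-mistake outcomes of each of the two subgames. These outcomes are distinct, so her payoffs at them are independent and identically distributed (i.i.d.).

Consequently, the joint law of her optimal action and her links does not depend on the conditioning. The two subgames, with the later players' payoffs, are i.i.d. They remain i.i.d., and independent of her links, after they are relabeled $0$ and $1$. By induction, the sets of links leaving different nodes are independent.

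The links leaving one node have the following law. Let $L<H$ be the order statistics of two independent uniform variables on $[0,1]$. Given $(L,H)$, the links are independent. Those of the first type have probability $L$, and those of the second type have probability $1-H$. So a node links to at least one of $m$ specified targets of the same type with probability
$$1-E(1-L)^m=\frac m{m+2}.$$
This description does not involve $d$. We may therefore define the links on the infinite binary tree and recover their law in $\mathcal T_d$ by restricting to words of length less than $d$.

*Step 3: the probability that a node is active.* Fix $x=0^{n_0}10^{n_1}\cdots10^{n_j}$. For a prefix $y$ of $x$, let $m(y)$ count the nodes $y0^n$, $n\ge0$, from which a chain leads to $x$. Then $m(x)=1$, and $x$ is active exactly when $m$ is positive at the root.

Delete the letters of $x$ one at a time from the right. By Step 2, $m$ evolves as a Markov chain:

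* Deleting a $0$ raises $m$ by one with probability $m/(m+2)$, and otherwise leaves it unchanged.
* Deleting a $1$ resets $m$ to one with probability $m/(m+2)$, and otherwise sends it to the absorbing state zero.

Hence $P(x\text{ is active})=q_{n_1}\cdots q_{n_j}$.

Let $a(\ell,j)$ be the coefficient of $s^\ell$ in $Q(s)^j$. For $j\ge1$, it is the expected number of active words of length $\ell$ and weight $j$ that begin with $1$. Without the restriction on the first letter, the expected number is the coefficient of $s^\ell$ in $Q(s)^j/(1-s)$.

Since $q_n\ge1/3$, we have $Q(s)\ge s/(3(1-s))>s^2$, and so $v\ge1/2$. Since $Q(s)<s$ for small $s$, we also have $v<1$.

*Step 4: the upper bound.* Fix $s$ with $Q(s)<1$, and put $v'=\log s/\log Q(s)$. The expected number of active words of length $\ell$ and weight $j$ is at most
$$\frac{s^{-\ell}Q(s)^j}{1-s}=\frac{Q(s)^{j-v'\ell}}{1-s}.$$
For $\epsilon>0$, the sum of this bound over $\ell<d$ and $j\ge v'\ell+\epsilon d$ is $O(d\,Q(s)^{\epsilon d})$. So, with probability tending to one, every active node has $\|x\|\le v'|x|+\epsilon d$. Because $v'\ge1/2$, (10) then gives
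$$1/\alpha(\mathcal T_d)\le(v'+\epsilon)d+3/2.$$
We may take $v'+\epsilon$ arbitrarily close to $v$.

*Step 5: the lower bound.* Fix $0<v''<v$. We first find $\ell$ and $j$ with $j/\ell>v''$ and $a(\ell,j)>1$.

Choose $\mu\in(1/v,1/v'')$. Consider the distribution that puts mass $q_ns^{n+1}/Q(s)$ on $n+1$. Its mean is continuous in $s$. Since $1/3\le q_n\le1$, the mean tends to $1$ as $s\to0$ and to infinity as $s\to1$. Choose $s$ so that the mean is $\mu$.

We have $Q(s)>s^\mu$. This is immediate if $Q(s)\ge1$, and otherwise it follows from $\log s/\log Q(s)\ge v>1/\mu$. Choose $\eta>0$ so that $\mu+\eta<1/v''$ and $Q(s)>s^{\mu-\eta}$.

A sum of $j$ independent draws from the distribution equals $\ell$ with probability $a(\ell,j)s^\ell/Q(s)^j$. By the weak law of large numbers, for large $j$ some $\ell\in[(\mu-\eta)j,(\mu+\eta)j]$ has probability at least $1/(4\eta j+2)$. For this $\ell$ we have $j/\ell>v''$ and
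$$a(\ell,j)\ge\frac{\big(Q(s)s^{-(\mu-\eta)}\big)^j}{4\eta j+2},$$
which exceeds one for large $j$.

Fix such a pair $(\ell,j)$. Call $xy$ an *offspring* of $x$ if $y$ begins with $1$, has length $\ell$ and weight $j$, and a chain leads from $x$ to $xy$. This uses only links that leave the first $\ell$ levels of the subtree at $x$. Successive generations therefore form a Galton–Watson process with mean $a(\ell,j)>1$, which survives with positive probability.

The processes started at $0^n$, $n=0,1,\dots$, use links from disjoint sets of nodes, so they are independent. Almost surely one of them survives. For that $n$ and every $i$, there is an active word of length $n+i\ell$ and weight $ij$. By (10), $P(1/\alpha(\mathcal T_d)\ge v''d)\to1$. This proves (i).

*Step 6: general rules.* The upper bound in (ii) is Theorem 3. For the lower bound, use only the links
$$x\to x10^n\quad\text{if}\quad\theta\,u(z(x10^n))+(1-\theta)\,u(z(x))>u(x0\cdots0).$$
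By Lemma A.1, a link $x\to y$ gives $\kappa(x)\ge1+\kappa(y)/r$. Since $\kappa\ge1$, a chain of $j$ links from some $0^n$ gives $1/\alpha(\mathcal T_d)\ge K_r(j)$.

As in Step 2, the sets of links leaving different nodes are independent, and they extend to an i.i.d. family on the infinite tree. Every link has the same probability $p$. This probability is positive. Indeed, take two points in the support of the payoff distribution. The link is present if $u(z(x))$ and $u(x0\cdots0)$ are close to the lower point and $u(z(x10^n))$ is close to the higher one.

There are $\ell-1$ words $10^n10^{n'}$ of length $\ell$. Each is reached from the root by two links with probability $p^2$. Choose $\ell$ with $(\ell-1)p^2>1$. The Galton–Watson argument of Step 5 then gives, with probability tending to one, a chain of at least $d/\ell$ links from some $0^n$. This proves (ii) with $c=1/\ell$. □

For simple recollection and $d=3$, Step 1 shows that $\alpha=1/4$ exactly when the root links to $1$ and $1$ links to $11$. By Step 2 this has probability $1/9$, as stated in Section 3.3.

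## B Growth Lemmas

Let $X_n$ be adapted to a filtration $\mathcal F_n$, with $X_0=0$ and increments in $\{0,1\}$. Put $p_n=E[X_{n+1}-X_n\mid\mathcal F_n]$ and $\Lambda_n=\sum_{j<n}p_j$. The first lemma is a standard exponential bound (see Freedman [6]).

**Lemma B.1.** *For every $\epsilon\in(0,1)$ there is $\tau>0$ such that, for all $n$ and all $L>0$,*
$$P(|X_n-\Lambda_n|\ge\epsilon\Lambda_n+L)\le2e^{-\tau L}.$$

*Proof.* For every real $\tau$, we have $1+p(e^\tau-1)\le\exp(p(e^\tau-1))$. Hence $\exp(\tau X_n-(e^\tau-1)\Lambda_n)$ is a supermartingale that starts at one. Choose $\tau>0$ with $e^\tau-1\le(1+\epsilon)\tau$ and $1-e^{-\tau}\ge(1-\epsilon)\tau$. Apply Markov's inequality to the supermartingales for $\tau$ and $-\tau$. □

**Lemma B.2.** *Let $F(n,x)=\sum_iA_in^{-s_i}x^{-e_i}$ be a finite sum with $A_i>0$ and $s_i,e_i\ge0$, and assume that*
$$\beta=\max_i\frac{1-s_i}{1+e_i}>0.$$
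*Let $H(y)=\sum A_iy^{-e_i}$, summed over the indices that attain the maximum, and let $\lambda$ be the unique positive solution of $\beta\lambda=H(\lambda)$. Suppose that $X_n\ge n^\delta$ w.o.p. for some $\delta>0$, and that $p_n\approx F(n,X_n)$. Then*
$$X_n\approx\lambda n^\beta,\qquad p_n\approx\lambda\beta n^{\beta-1}.$$

*Proof.* The function $H$ is positive, continuous, and nonincreasing, so $\lambda$ is well defined. For each fixed $y>0$,
$$F(n,yn^\beta)\sim H(y)n^{\beta-1}.\tag{11}$$
Lemma B.1 with $L=n^{\delta/2}$ gives $X_n\approx\Lambda_n$. Hence $p_n\approx F(n,\Lambda_n)$.

Fix $0<y_-<\lambda<y_+$. Choose $\epsilon>0$ with $(1+\epsilon)H(y_+)<\beta y_+$ and $(1-\epsilon)H(y_-)>\beta y_-$. Put $n_0=\lceil n^{\beta/2}\rceil$. By fact 2 of Appendix A, w.o.p.
$$(1-\epsilon)F(j,\Lambda_j)\le\Lambda_{j+1}-\Lambda_j\le(1+\epsilon)F(j,\Lambda_j)\quad\text{for all }j\ge n_0.$$
Work on this event, with $n$ large and $j\ge n_0$.

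Let $D_j=\Lambda_j-y_+j^\beta$. Suppose $D_j\ge0$. Since $F$ is nonincreasing in its second argument, (11) gives
$$\Lambda_{j+1}-\Lambda_j\le(1+\epsilon)F(j,y_+j^\beta)\le y_+\big((j+1)^\beta-j^\beta\big),$$
so $D_{j+1}\le D_j$. If instead $D_j<0$, then $D_{j+1}\le1$. Therefore $D_n\le\max\{D_{n_0},1\}\le n_0$.

Similarly, let $D'_j=y_-j^\beta-\Lambda_j$. If $D'_j\ge0$, then $D'_{j+1}\le D'_j$. If $D'_j<0$, then $D'_{j+1}\le y_-$, because $\beta\le1$. Therefore $D'_n\le y_-n_0$.

We have shown that, w.o.p.,
$$y_-n^\beta-y_-n_0\le\Lambda_n\le y_+n^\beta+n_0.$$
Since $n_0=o(n^\beta)$ and $y_\pm$ may be arbitrarily close to $\lambda$, it follows that $X_n\approx\Lambda_n\approx\lambda n^\beta$. Then (11) gives $p_n\approx H(\lambda)n^{\beta-1}=\lambda\beta n^{\beta-1}$. □
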